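# Runtime Analysis of Cartesian Genetic Programming with Long Genotypes: A Square-Root Law for Conjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartesian Genetic Programming (CGP) is often run with far more gates than a solution needs, yet its known runtime bounds for conjunctions only grow with the number $D$ of gates. We determine the effect of a long genotype on the (1+1) CGP with single active-gene mutation, evolving the conjunction of $n$ inputs from a random program. For $n^{2+\varepsilon}\le D=o(n^3)$, the number of fitness evaluations is $D^{1/2+o(1)}$ with high probability, under both strict and non-strict selection. Slightly more than $n^2$ gates therefore give runtime $n^{1+o(1)}$, which matches the bound for tree-based GP up to a factor $n^{o(1)}$. In contrast, with $n+O(1)$ gates both algorithms need $\Omega(n^2/\log^3 n)$ evaluations with high probability. Spare gates thus give a provable polynomial speedup, even when equally good offspring are never accepted.

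## 1 Introduction

Genetic Programming (GP) searches for programs by mutation and selection. Tree-based GP (TGP) stores a program as a tree of variable size. Cartesian GP (CGP) [11] stores a fixed sequence of $D$ gates, of which only the *active* ones, those connected to the output, affect fitness. The user has to choose $D$.

Dang, Kalkreuth and Opris [2] analysed CGP on the conjunction $\mathrm{AND}_n$. They proved expected runtimes of $O(nD^4)$ for the (1+1) CGP and $O(nD^5)$ for its strict variant, the (1+1) CGP\*. These bounds are best at $D=n-1$, where they are $O(n^5)$ and $O(n^6)$. TGP needs only $O(n\log n)$ evaluations [9].

However, in the experiments of [2], CGP becomes faster as $D$ goes from $n$ to $3n$. We ask how far this goes: *can spare gates alone make CGP as fast as TGP, and can there be too many of them?*

**Our contribution:** The answer to both parts is yes, the first up to a factor $n^{o(1)}$. For both algorithms, the number $T$ of offspring evaluations from a random start satisfies the following with high probability.

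| Number of gates | Runtime |
|---|---|
| $D=n-1+\Delta$, $\ 0\le\Delta\le\sqrt n$ | $T\ge n^2/((\Delta+1)^2\ln^3 n)$ (Theorem 13) |
| $n^{2+\varepsilon}\le D=o(n^3)$ | $T=D^{1/2+o(1)}$ (Theorem 10) |

The runtime exponent is thus at least $2$ for minimal genotypes and close to $1$ just above $D=n^2$. It then rises towards $3/2$ as $D$ approaches $n^3$. For $D=\omega(n^3)$ the initial program is already optimal with high probability.

The difficulty is that selection biases the current program, so results on random circuits do not apply to it. We show that no selection rule can move the number of active gates away from $D^{1/2+o(1)}$ while each gene is mutated a bounded number of times on average (Theorem 5).

**Related work:** Miller and Smith [10] found empirically that CGP performs best with very large genotypes in which over 95% of the genes are inactive. Studies of this behaviour have considered length bias, the tendency of CGP to keep few gates active [6], and neutral drift [12]. CGP has also been analysed on the Max problem [3]. We know of no published bounds for the present setting beyond those of [2]. The lower bound $\Omega(n^6)$ proved there concerns strict selection, $D=n-1$ and specially chosen initial programs.

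A random CGP program is a random recursive circuit. Janson [7] showed that its last gate reaches about $\sqrt D$ nodes, and we borrow his backward exploration and Yule process approximation. Burghart [1] located the first unreached node at order $D^{1/3}$, which is the cubic threshold above in a slightly different model. Neither work involves mutation or selection. Bounding cuts through the energy of a flow is a classical technique [8].

## 2 Preliminaries

Let $[k]:=\{1,\dots,k\}$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Inequalities are claimed for sufficiently large $n$. Standard tools (A1)–(A4) are stated in the appendix.

### 2.1 Cartesian Genetic Programming on Conjunctions

We use the model of [2]. Let $N:=n+D$. Nodes $1,\dots,n$ are inputs, nodes $n+1,\dots,N$ are binary AND gates, and node $N+1$ is the output. Each gate owns two *genes* and the output owns one. A genotype $x$ assigns to each gene $e$, with owner $u(e)$, a value $x_e\in[u(e)-1]$. We omit function genes, since with one gate type they never change and never end a mutation.

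We regard $e$ as an edge from $u(e)$ to $x_e$. A node is *active* if it is reachable from the output, and a gene is active if its owner is. Inactive inputs are called *missing*. Let $g(x)$ count the active genes and $i(x)$ the active inputs. If $a$ gates are active, then $g(x)=2a+1$ and $a\ge i(x)-1$.

On the complete truth table, $x$ makes $2^{n-i(x)}-1$ errors [9]. Hence $x$ is optimal exactly when $i(x)=n$.

Both algorithms start from a uniformly random parent $x$. An iteration copies $x$ to $y$ and applies *single active-gene mutation* (SAM) [5]. SAM repeatedly picks a uniform gene of $y$ and gives it a uniform value different from its current one. It stops after changing a gene that is active in $x$.

The (1+1) CGP accepts $y$ if $i(y)\ge i(x)$, and the (1+1) CGP\* accepts it if $i(y)>i(x)$. The runtime $T$ is the number of iterations until the parent is optimal.

### 2.2 A Continuous-Time Description

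Give each gene $e$ an independent Poisson clock of rate $1$. Each ring carries a uniform ordered pair $(v,v')$ of distinct elements of $[u(e)-1]$. The ring sets $y_e:=v$, unless $y_e$ already equals $v$, in which case it sets $y_e:=v'$. The result is uniform among the other values.

When a gene active in $x$ rings, the offspring is evaluated, and we set $x:=y$ on acceptance or $y:=x$ on rejection. The period spent creating one offspring is a *call*. This reproduces the algorithm exactly, with evaluations occurring at rate $g(x)$.

Let $H_t$ be the multigraph consisting of the initial edges and both edges proposed by each ring up to time $t$. It contains every parent up to time $t$. Different genes contribute to $H_t$ independently. Gene $e$ contributes in expectation $\mu/(u(e)-1)$ edges to each earlier node, where $\mu:=1+2t$.

**Lemma 1.** *For constant $t$, w.h.p. every path from the output in $H_t$ has at most $\ln^2N$ edges.*

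*Proof.* Summing over the $j$ interior gates and the endpoint, the expected number of such paths with $j+1$ edges is at most
$$\frac{\mu}{j!}\Big(\sum_{v=n+1}^N\frac{2\mu}{v-1}\Big)^j\le\mu\Big(\frac{2\mathrm e\mu\ln N}{j}\Big)^j .$$
This is $o(1)$ for $j=\lfloor\ln^2N\rfloor$. ∎

## 3 Analysis of the Number of Active Gates

In this section $n^2\le D\le n^3$, and selection may be *any* rule that depends only on the active subgraphs of parent and offspring. Fix constants $t>0$ and $0<\eta\le1/100$, and put
$$g_*:=N^{1/2-5\eta},\qquad \tau:=(\ln^2N)/g_* .$$

We inspect the random data of a gene only once its owner is *exposed*. Initially we expose the output and all gates it reaches. Whenever a gene of an exposed node rings, and before any selection takes place, we expose all gates reachable from its new value along edges of $x$ or $y$, including that value itself if it is a gate.

The set $R$ of exposed nodes only grows, and no edge of $x$ or $y$ leads from $R$ to an unexposed gate. So $R$ contains the active gates of both genotypes. The inspected data therefore determine when calls end and which are accepted. We use the following consequence.

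**(E)** *Given the inspected data, the pairs $(x_e,y_e)$ of unexposed genes are independent, and each $y_e$ is uniform. If the current call has lasted at most $\tau$, then $\Pr(v\in\{x_e,y_e\})\le(1+\tau)/(u(e)-1)$ for every $v$.*

Indeed, the course of the inspection depends only on the data of exposed genes, so the other genes retain their product distribution. For a fixed schedule of acceptances and rejections, $(x_e,y_e)$ is a function of the data of $e$, and its law is invariant under permutations of $[u(e)-1]$. Finally, $x_e\ne y_e$ requires a ring during the current call.

For the upper bound we use the potential $\Psi:=\sum_{v\in R}v^{1+\eta}$. A mutation can expose many gates, but most of them have small indices.

**Lemma 2.** *Let $\sigma$ be the first time that a call has lasted $\tau$. W.h.p., up to time $\min\{t,\sigma\}$ we have $\Psi\le N^{1+2\eta}/2$ and $|R|\le N^{1/2+\eta}$.*

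*Proof.* By (E) and by counting paths through unexposed gates, an exposure starting at a gate $v$ adds at most $h(v)$ to $\Psi$ in expectation, where
$$h(v):=v^{1+\eta}+\frac{2(1+\tau)}{v-1}\sum_{n<w<v}h(w).$$
For $v>n$ we have
$$\frac{2(1+\tau)}{v-1}\sum_{w<v}w^{1+\eta}\le\frac{2+o(1)}{2+\eta}\,v^{1+\eta}\le(1-\eta/4)\,v^{1+\eta},$$
so induction gives $h(v)\le(4/\eta)v^{1+\eta}$.

The genes of a node $u\in R$ ring at total rate at most $2$, and their values are below $u$. Thus $\Psi$, stopped at $\sigma$, grows at expected rate at most $(8/\eta)\Psi$. Its initial expectation is $O(N^{1+\eta})$, so (A1) gives the first claim. The second follows from $\Psi\ge1+2+\dots+|R|\ge|R|^2/2$. ∎

For the lower bound, we maintain a flow from the output that is spread over many genes. Put
$$K:=\lceil N^{1/2+2\eta}\rceil>n,\qquad\beta:=1-\eta .$$
A *flow from a gene $e$* in a genotype $y$ is a family of paths with non-negative weights summing to at most $1$. Each path begins with $e$ and ends on first entering $[K]$. The *deficit* of the flow is $1$ minus its total weight. If $\theta_f$ is the weight passing through gene $f$, the *energy* of the flow is
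$$\mathcal E:=\sum_f\theta_f^2\,\max\{y_f,K\}^{-\beta}.$$
The next lemma repairs a flow after a mutation.

**Lemma 3.** *There is a constant $C=C(\eta)$ with the following property. Let $|R|\le N^{1/2+\eta}$, and let $e$ be a gene with $u(e)\in R$ and $u(e)>K$. Suppose that $y_e$ and the values of all genes owned outside $R$ are independent and uniform. Using auxiliary randomness, one can construct a flow from $e$ with expected energy at most $Cu(e)^{-\beta}$ and expected deficit at most $N^{-\eta/3}$. Apart from $e$, the construction reads and uses only genes of gates outside $R$ that are reachable through $e$.*

*Proof.* We first work in an ideal tree rooted at $e$. A gene with value $v>K$ leads to a new vertex labelled $v$, which owns two genes with independent uniform values in $[v-1]$. Labels may repeat.

Suppose a gene is uniform on $[M]$, and we follow all its branches until they enter $[k]$, where $K\le k\le M$. The expected number $F(M)$ of final genes satisfies $F(k)=1$ and $MF(M)=k+2\sum_{v=k+1}^MF(v-1)$. Hence
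$$F(M)=\frac{M+1}{k+1}.\tag{1}$$

**Step 1: Blocks.** Let $k_j:=KB^j$, where $B\ge2$ is an integer constant chosen below. From a gene uniform on $[k_j]$, $j\ge1$, follow all branches until they enter $[k_{j-1}]$. Call the result a *block of level $j$*, and its $Y$ final genes the *exits*. We do not yet reveal the values of the exits, which are independent and uniform on $[k_{j-1}]$. The block has $Y-1$ other genes, and $\mathrm E[Y]\le B$ by (1).

A uniform value in $[M]$ can be written as $\lceil MU\rceil$ with $U$ uniform on $(0,1)$, and $-\ln U$ is exponential with mean $1$. So as $k_j\to\infty$, the quantities $\ln(k_j/v)$ for the labels $v$ in any fixed number of generations converge to the splitting times of a Yule process (cf. [7, Section 3]). By (A3), $Y$ converges in distribution to a geometric variable with parameter $1/B$, and $\mathrm E[1/Y]\to(\ln B)/(B-1)$. Since $\beta<1$, we can fix $B$ such that, for large $n$ and all $j\ge 1$,
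$$B^\beta\,\mathrm E[1/Y]\le1/2 .$$

**Step 2: Energy.** Split the weight entering a block equally among its exits, and continue recursively. Let $E_j$ be the expected energy of this unit flow from a gene uniform on $[k_j]$. Then $E_0=K^{-\beta}$ and
$$E_j\le Bk_{j-1}^{-\beta}+\mathrm E[1/Y]\,E_{j-1}.$$
Induction gives $E_j\le2B^2k_j^{-\beta}$.

To start from $e$, take $j$ maximal with $k_j\le u(e)-1$. Follow $e$, and then the first gene of each vertex, until a value lies in $[k_j]$. Each gene of this *stem* ends it with probability at least $1/B$, and its last value is uniform on $[k_j]$. Send all weight along the stem and then through blocks. As $u(e)\le Bk_j$, the expected energy is at most
$$(B+2B^2)k_j^{-\beta}\le3B^3u(e)^{-\beta}.$$

**Step 3: Embedding in $y$.** Generate the stem and then the blocks, level by level and one vertex at a time. A vertex *collides* if its label lies in $R$ or has appeared before. If neither a vertex nor any of its ancestors collides, read its values from $y$. Otherwise use auxiliary values. No gene of $y$ is used twice, so the tree has the ideal distribution. Deleting all paths through colliding vertices leaves a flow in $y$ of no greater energy.

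To bound the deficit, let $\Lambda:=N^{\eta/2}$. By Markov's inequality, a block or stem has more than $\Lambda$ genes with probability at most $2B/\Lambda$. Each gene produces a given label with conditional probability at most $1/K$. So if $V'$ vertices were generated before a block or stem, it contains a collision with conditional probability at most
$$2B/\Lambda+\Lambda(|R|+V'+\Lambda)/K .$$
Here $V'$ is at most the total number $V$ of vertices, and $\mathrm E[V]\le N/K$ by (1). The weights entering the blocks of one level are determined beforehand and sum to $1$. Hence the stem and each of the $O(\ln N)$ levels lose expected weight $O(N^{-\eta/2})$. The total is at most $N^{-\eta/3}$. ∎

We now charge the cost of a repair to every proposed mutation, whether or not it is accepted. This makes the bound independent of the selection rule.

**Lemma 4.** *Let $\sigma'$ be the first time that $|R|>N^{1/2+\eta}$ or that the parent has a path from the output with more than $\ln^2N$ edges. W.h.p., $g(x)\ge g_*$ at all times up to $\min\{t,\sigma'\}$.*

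*Proof.* We maintain a flow from the output gene in the parent, and stop at $\sigma'$. The initial flow is given by Lemma 3 with $R=\{N+1\}$.

Suppose a gene $e$ with $\theta_e>0$ rings. It is active, so this ends a call, and no other active gene has changed. By (E), Lemma 3 provides a new flow from $e$ in $y$, where $R$ is the exposed set just before the ring. The new value of $e$ is a uniform value conditioned to differ from $x_e$, which at most doubles the two expectations in that lemma.

If the offspring is accepted, cut all paths through $e$ at $u(e)$ and continue them according to the new flow. In all other situations the old flow remains valid and is kept.

No old gene gains weight, and the new genes carried none before, because they were unexposed. The energy therefore increases by at most $\theta_e^2$ times the energy of the new flow. As $u(e)>\max\{x_e,K\}$, its expected rate of increase is at most
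$$\sum_e2C\theta_e^2\,u(e)^{-\beta}\le2C\mathcal E .$$
Its initial expectation is at most $CN^{-1+\eta}$. By (A1), w.h.p. $\mathcal E\le N^{-1+2\eta}$ throughout.

The deficit is non-decreasing, and it grows at expected rate at most $2N^{-\eta/3}\sum_e\theta_e\le2N^{-\eta/3}\ln^2N$. So w.h.p. it stays below $1/2$.

Every path of the flow has exactly one gene with value in $[K]$, and that gene is active. The Cauchy–Schwarz inequality gives
$$\frac14\le\Big(\sum_{f:\,x_f\le K}\theta_f\Big)^2\le g(x)K^\beta\mathcal E .$$
Hence $g(x)\ge N^{1-2\eta}/(4K)\ge g_*$. ∎

**Theorem 5.** *Under the assumptions of this section, w.h.p. the following hold throughout $[0,t]$:*

*(i) $N^{1/2-5\eta}\le g(x)\le2N^{1/2+\eta}$;*

*(ii) for every $k$, at most $N^{1+2\eta}/k$ active gates have an index above $k$;*

*(iii) every call that starts in $[0,t]$ lasts less than $\tau$.*

*Proof.* A call starting with $g(x)\ge g_*$ lasts at least $\tau$ with probability at most $\exp(-\ln^2N)$. In expectation $O(N)$ calls start in $[0,t]$, so w.h.p. none of them is of this kind.

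Assume this and the conclusions of Lemmas 1, 2 and 4. Then $\sigma'>\min\{t,\sigma\}$, so $g(x)\ge g_*$ up to time $\min\{t,\sigma\}$. This rules out $\sigma\le t$, and (iii) and the lower bound in (i) follow. The remaining claims follow from Lemma 2, since all active gates lie in $R$. ∎

## 4 Analysis of Long Genotypes

From now on the algorithm is the (1+1) CGP or the (1+1) CGP\* on $\mathrm{AND}_n$. Call a gene *critical* if it lies on every path from the output to some active input. By Lemma 1, w.h.p. every parent up to a constant time has at most $n\ln^2N$ critical genes.

Changing a non-critical active gene loses no input, and redirecting it to a missing input is a strict improvement. So if $m$ inputs are missing, improvements occur at rate at least $m\rho(x)$, where
$$\rho(x):=\sum_{e\text{ active, non-critical}}\frac1{u(e)} .$$

We will show that $\rho(x)=\Omega(\log n)$, because a constant fraction of the nodes is active on each of logarithmically many scales. The first ingredient is an expansion property. Let $c_0:=(64\mathrm e)^{-3}$.

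**Lemma 6.** *A uniform genotype $z$ has the following property with probability $1-O(N2^{-n})$. For every power $k$ of $8$ with $8n\le k\le N$ and every $S\subseteq[k]$ with $n\le|S|\le c_0k$, fewer than $2|S|/3$ nodes of $S$ lie above $k/8$ and have both their values in $S$.*

*Proof.* Fix $k$ and $s=|S|$. A gene owned above $k/8$ points into $S$ with probability at most $8s/k$. A union bound over $S$ and its subsets bounds the failure probability by
$$(\mathrm ek/s)^s\,2^s\,(8s/k)^{4s/3}=\big(32\mathrm e\,(s/k)^{1/3}\big)^s\le2^{-s}.$$
Now sum over $s\ge n$ and over $k$. ∎

The parent is not uniform, but it is close to a uniform *reference genotype* $z$. The reason is that strict selection accepts few offspring, while non-strict selection rejects few.

For strict selection, let $z$ be the initial genotype. For non-strict selection, let $z_e$ be the first value of the pair carried by the latest ring of $e$, or the initial value if $e$ has not rung. In both cases $z$ is uniform after any fixed number of rings.

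**Lemma 7.** *Let $D$, $t$ and $\eta$ be as in Section 3. W.h.p., at the start of every call in $[0,t]$ and for every power $k\le N$ of $8$, the genotypes $x$ and $z$ differ in $O\big(n(1+k/g_*)\ln^5N\big)$ genes with owners in $[k]$.*

*Proof.* **Case 1: Strict selection.** Say that the accepted calls are *exceptional*. There are at most $n$ of them, and $x_e\ne z_e$ requires that $e$ rang in one of them.

**Case 2: Non-strict selection.** Say that the rejected calls are *exceptional*. Each ends with the ring of a critical gene. While the bound of Lemma 1 holds, such rings have rate at most $n\ln^2N$. So w.h.p. at most $n\ln^3N$ exceptional calls end by time $t$.

At the start of a call, $x_e\ne z_e$ requires that the latest ring of $e$ was in an exceptional call or used the second value of its pair. Rings of the latter kind have total rate $\sum_e1/(u(e)-1)=O(\ln N)$, so w.h.p. there are at most $\ln^2N$ of them.

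In both cases it remains to count the rings in exceptional calls. Cover $[0,t]$ by consecutive intervals of length $\tau$. By (A2) and a union bound, w.h.p. for every $k$ each interval contains at most $12k\tau+\ln^2N$ rings of genes owned in $[k]$. By Theorem 5(iii), a call meets at most two intervals. Multiplying by $n\ln^3N$ proves the claim. ∎

**Lemma 8.** *Let $0<\varepsilon<1$ and $t>0$ be constants, and let $n^{2+\varepsilon}\le D\le n^3$. W.h.p., $\rho(x)\ge(c_0\varepsilon/20)\ln n$ throughout $[0,t]$.*

*Proof.* Take $\eta:=\varepsilon/2000$, so that $N^\eta\le n^{\varepsilon/500}$. Assume the conclusions of Lemma 1, Theorem 5 and Lemma 7. W.h.p. there are fewer than $N^2$ rings by time $t$, so we may also assume that every reference genotype up to time $t$ has the property of Lemma 6.

Consider the start of a call. Below, $k$ ranges over powers of $8$, and $d(k)$ is the fraction of the nodes in $[k]$ that are active. For $k\ge n^{1+\varepsilon/5}$, Lemma 7 shows that $x$ and $z$ differ on at most $kn^{-\varepsilon/6}$ gates of $[k]$.

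Let $k^*$ be the least power of $8$ that is at least $N^{1/2+8\eta}$. There are at least $(g_*-1)/2$ active gates, of which at most $N^{1/2-6\eta}$ lie above $k^*$. Hence
$$d(k^*)\ge N^{-14\eta}\ge n^{-\varepsilon/30}.$$

We claim that if $n^{1+\varepsilon/5}\le k\le k^*$ and $d(k)\ge n^{-\varepsilon/30}$, then
$$d(k/8)\ge\min\{2d(k),c_0\}.\tag{2}$$
Let $S$ consist of the $s:=\min\{kd(k),\lfloor c_0k\rfloor\}$ lowest active nodes. Then $s\ge kn^{-\varepsilon/30}\ge n$. Every gate of $S$ has both its $x$-values in $S$, and $x$ differs from $z$ on at most $s/12$ of these gates. By Lemma 6, at most $2s/3+s/12=3s/4$ nodes of $S$ lie above $k/8$. Thus $d(k/8)\ge2s/k$, which proves (2).

Apply (2) repeatedly, starting from $k^*\ge n^{1+\varepsilon/2}$. The density reaches $c_0$ within $\lceil\log_2n^{\varepsilon/30}\rceil$ steps, during which $k$ shrinks by a factor of at most $8n^{\varepsilon/10}$. Therefore $d(k)\ge c_0$ whenever
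$$n^{1+\varepsilon/5}\le k\le n^{1+2\varepsilon/5}/8 .$$

Let $A$ be the set of active gates without a critical gene. For each such $k$ we have $|A\cap[k]|\ge c_0k-n-n\ln^2N\ge c_0k/2$. Since $\sum_{k\ge v}1/k\le8/(7v)$,
$$\rho(x)\ge\sum_{v\in A}\frac2v\ge\frac74\sum_k\frac{|A\cap[k]|}{k}\ge\frac{7c_0}8\Big(\frac\varepsilon5\log_8n-2\Big)\ge\frac{c_0\varepsilon}{20}\ln n.\qquad∎$$

For the lower bound on $T$, we need an input that stays missing for a while. The proof adapts the idea behind Burghart's threshold [1, Theorem 8] to the graph $H_t$.

**Lemma 9.** *Let $n^2\le D=o(n^3)$ and $\delta:=1/\ln^2N$. W.h.p. some input is not reachable from the output in $H_\delta$.*

*Proof.* Let $k:=\lceil(Nn^3)^{1/4}\rceil$, so that $N=o(k^2)$ and $k^2=o(n^3)$. A given input initially receives no edge from a gate in $[k]$ with probability
$$\prod_{v=n+1}^k\Big(1-\frac1{v-1}\Big)^2=\Big(\frac{n-1}{k-1}\Big)^2.$$
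The expected number of such inputs tends to infinity. These events are pairwise negatively correlated, because $1-2/M\le(1-1/M)^2$. By Chebyshev's inequality such an input exists w.h.p. Let $w$ be the least one.

With probability $1-O(\delta\ln N)$, no ring of a gate in $[k]$ proposes $w$ by time $\delta$. In that case, every path from the output to $w$ in $H_\delta$ uses only genes owned above $k$. These genes are independent of $w$. With $\mu=1+2\delta$, the expected number of such paths is at most
$$\frac\mu N\prod_{v=k+1}^N\Big(1+\frac{2\mu}{v-1}\Big)\le\frac\mu N\Big(\frac N{k-1}\Big)^{2+4\delta}=O(N/k^2)=o(1).\qquad∎$$

**Theorem 10.** *Let $0<\varepsilon<1$ and $\gamma>0$ be constants, and let $n^{2+\varepsilon}\le D=o(n^3)$. For both the (1+1) CGP and its strict variant, using SAM on the complete training set of $\mathrm{AND}_n$, w.h.p.*
$$D^{1/2-\gamma}\le T\le D^{1/2+\gamma}.$$
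*Moreover, w.h.p. SAM makes only $O(D)$ gene changes in total until the optimum is found.*

*Proof.* Put $t:=40/(c_0\varepsilon)$. Let $X$ be the number of missing inputs as long as the bound of Lemma 8 has held, and $0$ afterwards. Then $X$ never increases, and it falls at expected rate at least $X(c_0\varepsilon/20)\ln n$. By (A1),
$$\mathrm E[X_t]\le n\exp(-2\ln n)=1/n .$$
Together with Lemma 8, this shows that w.h.p. the optimum is found by time $t$. W.h.p. there are $O(D)$ rings by then.

Apply Theorem 5 with $\eta:=\min\{\gamma/10,1/100\}$. Up to time $t$, evaluations occur at rate at most $2N^{1/2+\eta}$, so w.h.p. $T\le N^{1/2+2\eta}$.

By Lemma 9, w.h.p. the optimum is not found by time $\delta$. Until then evaluations occur at rate at least $g_*$, so w.h.p. $T\ge\delta g_*/2\ge N^{1/2-6\eta}$. Since $N=(1+o(1))D$, the claim follows. ∎

Letting $\varepsilon$ and $\gamma$ tend to zero slowly enough gives a choice $D=n^{2+o(1)}$ for which $T=n^{1+o(1)}$ w.h.p. Restarting after $D^{1/2+\gamma}$ evaluations turns the upper bound into a bound $O(D^{1/2+\gamma})$ in expectation.

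The condition $D=o(n^3)$ is of the right order, as a calculation from [1, Lemma 14] shows. In a uniform genotype, let $b_u$ count the nodes of $[u]$ that do not reach a fixed input. Then $b_n=n-1$, and $b_u$ increases by one with probability $(b_u/u)^2$. Induction gives $\Pr(b_u=b)\le n^2/b^2$, so gate $u+1$ misses the input with probability at most $n^2/u$. If $D=\omega(n^3)$, the output points above $\sqrt{n^3D}$ w.h.p., and a union bound over the inputs gives $T=0$ w.h.p.

## 5 Analysis of Short Genotypes

To prove a speedup, we also need a lower bound for short genotypes from a random start. In this section $D=n-1+\Delta$ with $0\le\Delta\le\sqrt n$. We first show that few changes can complete a solution.

**Lemma 11.** *For every non-optimal genotype, there are at most $(\Delta+2)(7\Delta+11)$ pairs $(e,v)$ such that setting gene $e$ to $v$ gives an optimal genotype.*

*Proof.* Let $m\ge1$ inputs be missing. The node $v$ must reach all of them, so it is inactive. Let $v_0$ be the least node reaching all of them. At least $m-1$ inactive gates have index at most $v_0$, and at least $n-m-1$ gates are active. Every other choice of $v$ is one of the at most $\Delta+1$ remaining gates. So there are at most $\Delta+2$ choices for $v$.

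Fix a $v$ that occurs in some pair. Every input is reachable from the output or from $v$. Choose a forest $F$ of edges of the genotype, rooted at one or both of these nodes, whose leaves are exactly the inputs. At least $n-2$ gates have both genes in $F$, and we call them *branching*. There are at most $\Delta+1$ other gates, so at most $2\Delta+3$ genes lie outside $F$.

Mark $v$ and the values of the genes outside $F$. Call a node of $F$ *blocked* if every path in $F$ from it to a leaf contains a marked node.

If $e\in F$ forms a pair with $v$, then the current value of $e$ is blocked. Indeed, each leaf below $e$ is reached from the output or from $v$ by a path avoiding $e$. Traced backwards from the leaf, this path must leave $F$ or stop at $v$ before it would use $e$, and it does so at a marked node.

An unmarked blocked node is not a leaf, and all its children are blocked. So the blocked nodes induce a forest with only marked leaves. Apart from the output, they comprise at most $2\Delta+4$ marked nodes, at most $2\Delta+3$ unmarked branching gates, and at most $\Delta+1$ other gates. Each is the value of at most one gene of $F$. Adding the genes outside $F$ gives at most $7\Delta+11$ choices for $e$. ∎

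This makes success unlikely when many genes are active. We must still exclude that a solution is assembled among the inactive gates while the active program is small.

**Lemma 12.** *W.h.p. the initial program is not optimal, and in the first $n^2$ iterations no parent with $i(x)\le n/(3\ln^2n)$ has an optimal offspring.*

*Proof.* Call such parents *small*. Let $Z$ count the nodes of $[N]$ to which no gene points, active or not. An optimal genotype has $Z\le\Delta$. Put $L:=\lceil n/\ln n\rceil$, $\lambda:=\lceil\ln n\rceil$ and $p:=4/\ln n$.

Initially each input is counted in $Z$ with probability $1/4-o(1)$. As in Lemma 9, Chebyshev's inequality gives $Z\ge L$ w.h.p., which we assume.

There are $N+\Delta$ genes, so at most $2(Z+\Delta)$ of them share their value with another gene. One gene change alters $Z$ by at most one. It increases $Z$ if the old value was unshared and the new value was already in use. While $Z\le L$, this has probability at least $1-p$. By (A4), a sequence of changes starting with $Z\le L$ lowers $Z$ by $j$ before $Z$ exceeds $L$ with probability at most $(2p)^j$.

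A call has more than $n^2$ changes with probability $\exp(-\Omega(n))$, since changing the output gene ends it. Apply the preceding estimate at the start of a call and at each of its returns to $Z=L$. Each offspring then satisfies
$$Z(y)\ge\min\{Z(x),L\}-\lambda\tag{3}$$
with probability $1-n^{-\omega(1)}$. So w.h.p. (3) holds in all of the first $n^2$ iterations. Since $L/4-\lambda>\Delta$, it suffices to show that small parents have $Z>L/4$.

**Case 1: Strict selection.** A small parent is preceded by at most $n/(3\ln^2n)$ acceptances. By (3), it has $Z\ge L/2$.

**Case 2: Non-strict selection.** Let $x$ be small. For each active gate, reserve one active gene pointing to it. More than half of the active genes are unreserved. Redirecting one of them to a missing input deactivates no gate, loses at most one input and gains one. Thus the offspring is accepted with probability at least $(n-i(x))/(2N)\ge1/5$.

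Suppose also that $Z(x)\le L/2$. The estimate above gives
$$\Pr(Z(y)\le Z(x)-j)\le(2p)^j+\exp(-\Omega(L)).$$
Applying it after the first change gives $\Pr(Z(y)\le Z(x))=o(1)$. Hence the next parent $x^+$ satisfies
$$\mathrm E\big[2^{Z(x)-Z(x^+)}\mathbf 1_{(3)}\big]\le1-\frac12\Big(\frac15-o(1)\Big)+\sum_{j=1}^\lambda2^j\big((2p)^j+\exp(-\Omega(L))\big)\le1 .$$
If instead $Z(x)>L/2$, then (3) implies $2^{-Z(x^+)}\le2^{\lambda-L/2}$.

Let $W_k$ equal $2^{-Z}$ for the $k$-th parent if all earlier parents were small and (3) has always held, and $0$ otherwise. We have $W_0\le2^{-L}$ and $\mathrm E[W_{k+1}]\le\mathrm E[W_k]+2^{\lambda-L/2}$. By Markov's inequality and a union bound, some $k\le n^2$ has $W_k\ge2^{-L/4}$ with probability at most $(n^2+1)^22^{\lambda-L/4}=o(1)$. ∎

**Theorem 13.** *Let $D=n-1+\Delta$ with $0\le\Delta\le\sqrt n$. For both the (1+1) CGP and its strict variant, using SAM on the complete training set of $\mathrm{AND}_n$, w.h.p.*
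$$T\ge\frac{n^2}{(\Delta+1)^2\ln^3n}.$$

*Proof.* By Lemma 12, we need only consider non-optimal parents with $g(x)\ge i(x)>n/(3\ln^2n)$. Condition on the inactive changes made in an iteration. The resulting genotype is still non-optimal. The final change picks a uniform active gene and one of at least $n-1$ equally likely values. By Lemma 11, it gives an optimum with probability at most
$$\frac{(\Delta+2)(7\Delta+11)}{g(x)(n-1)}=O\Big(\frac{(\Delta+1)^2\ln^2n}{n^2}\Big).$$
Summed over the stated number of iterations, this is $O(1/\ln n)$. ∎

## 6 Conclusions and Discussion

We determined the runtime exponent of CGP on conjunctions for all genotype lengths between $n^{2+\varepsilon}$ and $o(n^3)$. At the lower end of this range, CGP needs almost linearly many evaluations, a factor of at least $n^{1-o(1)}$ fewer than with a minimal genotype. The price is roughly quadratic memory and mutation work. Strict and non-strict selection have the same exponent throughout the range, so here the benefit of redundancy does not depend on accepting neutral moves.

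Our bounds hold with high probability from a random start. The upper bounds of [2] hold in expectation from any start, and we do not improve them in that sense. Our constants are also large, so the results do not predict the best $D$ for small $n$.

The range between $D\approx n+\sqrt n$ and $D\approx n^2$ remains open. We conjecture that both algorithms need at least $n^{2-o(1)}$ evaluations whenever $D\le n^{2-\varepsilon}$, which would make $n^{2+o(1)}$ the best subcubic genotype length. A proof would have to control the active graph over polynomially many mutations per gene, whereas Theorem 5 covers a bounded number.

## References

1. F. Burghart. Ancestries in random $d$-DAGs. arXiv:2606.30475, 2026.
2. D.-C. Dang, R. Kalkreuth, A. Opris. Runtime analysis of Cartesian genetic programming in evolving Boolean functions. arXiv:2606.15923, 2026.
3. D.-C. Dang, R. Kalkreuth, A. Opris. Runtime analysis of Cartesian genetic programming on Max: a proven exponential speedup. arXiv:2611.16013, 2026.
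4. B. Doerr, D. Johannsen, C. Winzen. Multiplicative drift analysis. *Algorithmica* 64, 2012.
5. B. W. Goldman, W. F. Punch. Reducing wasted evaluations in Cartesian genetic programming. *EuroGP*, 2013.
6. B. W. Goldman, W. F. Punch. Length bias and search limitations in Cartesian genetic programming. *GECCO*, 2013.
7. S. Janson. The number of descendants in a random directed acyclic graph. *Random Structures & Algorithms* 64(3), 768–803. arXiv:2302.12467.
8. R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
9. A. Mambrini, P. S. Oliveto. On the analysis of simple genetic programming for evolving Boolean functions. *EuroGP*, 2016.
10. J. F. Miller, S. L. Smith. Redundancy and computational efficiency in Cartesian genetic programming. *IEEE Transactions on Evolutionary Computation* 10(2), 167–174, 2006.
11. J. F. Miller, P. Thomson. Cartesian genetic programming. *EuroGP*, 2000.
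12. A. J. Turner, J. F. Miller. Neutral genetic drift: an investigation using Cartesian genetic programming. *Genetic Programming and Evolvable Machines* 16, 2015.

## Appendix: Tools Used in the Analysis

**(A1) Multiplicative drift** (cf. [4]). Let $X$ be a bounded non-negative process that changes only at rings. Suppose its expected rate of change, given the past, is at most $cX$ for a real number $c$. Then $\exp(-ct)X_t$ is a supermartingale, so $\mathrm E[X_t]\le\exp(ct)\mathrm E[X_0]$. For $c\ge0$, the maximal inequality gives $\Pr(\sup_{t'\le t}X_{t'}\ge b)\le\exp(ct)\mathrm E[X_0]/b$.

**(A2) Poisson tail.** If $X$ is Poisson distributed and $b\ge6\,\mathrm E[X]$, then $\Pr(X\ge b)\le2^{-b}$.

**(A3) Yule process** (see [7, Section 3]). Start with one particle, and let each particle split into two at rate $1$. The number of particles at time $t$ is geometric on $\{1,2,\dots\}$ with parameter $\exp(-t)$.

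**(A4) Gambler's ruin.** Let an integer process $Z$ have steps in $\{-1,0,1\}$. Suppose that, until some stopping time, each step is $+1$ with conditional probability at least $1-p$, where $0<p\le1/2$. Then $(p/(1-p))^Z$ is a supermartingale until that time. So $Z$ falls $j$ below its initial value by that time with probability at most $(2p)^j$.
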